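# Permutation Traps of MM Algorithms for Joint Independent Subspace Analysis: Nearly Tight Bounds for Joint Updates of $q$ out of $K$ Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization-minimization (MM) algorithms for joint independent subspace analysis (JISA) minimize a surrogate exactly over one or two sub-demixing matrices at a time. We ask how much protection against frequency permutation errors is gained by jointly updating $q$ of the $K$ target subspaces. Our targets are identically distributed spherical Gaussian scale mixtures with variances bounded above and below. A Gaussian background is allowed, and the contrast is a power law such as the Laplace contrast.

For every $2\le q<K$ and $\varepsilon>0$, we construct an open set of mixing matrices that defeats all such algorithms when they start from principal component whitening. For any schedule and any number of iterations, no output follows the same source in more than a fraction $1/\lceil K/q\rceil+\varepsilon$ of the frequency bins. This holds with probability tending to one as the numbers of bins and frames grow at polynomially related rates.

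The construction is optimal up to a logarithmic factor. In the limit of infinitely many bins and frames, every permutation pattern that is strictly stable under these updates has an output following one source in a fraction $\Omega(q/(K\log q))$ of the bins. For $q=K$, only correct patterns are strictly stable. The converse rests on a decomposition of doubly stochastic matrices into short directed cycles.

**Index Terms.** Blind source separation, joint independent subspace analysis, majorization-minimization, block permutation, lower bounds.

## I. Introduction

Frequency-domain blind source separation has two tasks. The sources must be separated in every frequency bin, and they must come out in the same order in all bins. Independent vector analysis (IVA) [1], [2] and joint independent subspace analysis (JISA) [3] address both tasks with one cost function. The standard MM algorithm for IVA minimizes a surrogate of this cost over one demixing vector at a time [4].

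Scheibler and Ono [5] extended this algorithm to subspaces (JISA-MM) and showed how to minimize the surrogate globally over two sub-demixing matrices. In their experiments, which start from whitening by principal component analysis (PCA), these pairwise updates converge fastest. Later work lowered the cost of such updates [6] and developed updates of other shapes [7], [8]. A pairwise update sorts eigenvalues, so it can exchange two sources within a bin. An exact update of $q$ subspaces could reorder $q$ sources. It is natural to ask what such an extension of [5] would achieve, even if it were free to compute.

IVA is known to suffer from *block permutation*, in which whole frequency bands are ordered inconsistently. Itahashi and Matsuoka [9] studied the local stability of IVA, and the idea that permuted solutions can be stable is not new. Remedies include modified algorithms [10] and subband splitting [11]. The latter work points to the different activity of speech in different bands as a major cause. Permutations also generate multiple stationary points of a fixed surrogate [12]. We know of no earlier bound relating the size of the joint update to the errors that can survive it.

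*Contributions:* We measure a permutation pattern by its *alignment*, the largest fraction of bins in which one output carries one source. Chance level is $1/K$. A *$q$-trap* is a pattern that is strictly stable under exact updates of $q$ targets, in the limit of infinitely many bins and frames. Under the model of Section II, we prove for $2\le q\le K$ that
$$
\frac{c\,q}{K\log_2(2q)}\ \le\ \inf_{q\text{-traps}}\text{alignment}\ \le\ \frac1{\lceil K/q\rceil}, \tag{1}
$$
where $c>0$ is an absolute constant. The traps behind the upper bound also capture the actual algorithms at large finite sample sizes, from PCA initialization, on an open set of mixing matrices. Thus pairwise updates can stall at about twice the chance level, and even updating all targets but one can leave every output split between two sources. Each of our sources has the same activity in all bins, so the failure does not come from differences between bands in the source model.

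For the lower bound in (1), we prove that a $K\times K$ doubly stochastic matrix with entries at most $\delta$ is a nonnegative combination of cycles of length $O(\delta K\log(2\delta K))$.

*Organization:* Section II gives the model and the class of algorithms. Section III defines traps and proves their persistence with finite data. Section IV establishes (1), using the cycle decomposition proved in Section V. Section VI concludes.

## II. Background

### A. Signal Model

We observe $x_{fn}=A_fs_{fn}\in\mathbb C^M$ in bins $f=1,\dots,F$ and frames $n=1,\dots,N$, with $A_f$ invertible. The vector $s_{fn}$ consists of $K$ target blocks $s_{kfn}\in\mathbb C^d$ and a background block $s_{0fn}\in\mathbb C^{M-Kd}$. The background block is omitted if $M=Kd$. The case $d=1$ is determined or overdetermined IVA.

We write $E_k$ for the columns of the identity that belong to block $k$. The matrix $\operatorname{diag}_k(a_k)$ is block diagonal, with $a_kI$ in block $k$.

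**Hypothesis 1 (Sources).** We have $s_{kfn}=\sqrt{\tau_{kn}}\,g_{kfn}$, where the $g_{kfn}$ are independent standard complex Gaussian vectors and $\tau_{0n}=1$. For $k\ge1$, the $\tau_{kn}$ are independent copies of a variable $\tau$, independent of the $g_{kfn}$. The variable $\tau$ is nonconstant, has mean one, and lies in $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

**Hypothesis 2 (Sample Sizes).** The numbers $K,d,M$ and the law of $\tau$ are fixed, while $F,N\to\infty$ with $N^{1/a}\le F\le N^a$ for some fixed $a\ge1$.

### B. MM Algorithms with $q$-wise Updates

Output $\ell$ is $y_{\ell fn}=W_{\ell f}^{\mathsf H}x_{fn}$. The sub-demixing matrices $W_{\ell f}$ are the column blocks of an invertible matrix $W_f$. We use the contrast $G(r)\propto r^{2-2\kappa}$ with $0<\kappa<1$. The Laplace contrast used in the experiments of [5] has $\kappa=1/2$. The JISA-MM surrogate in bin $f$ is
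$$
\sum_\ell\operatorname{tr}\big(W_{\ell f}^{\mathsf H}V_{\ell f}W_{\ell f}\big)-2\log|\det W_f| . \tag{2}
$$
Here $V_{0f}$ is the sample covariance of $x_{fn}$, and for $\ell\ge1$,
$$
V_{\ell f}=\frac1N\sum_n r_{\ell n}^{-2\kappa}x_{fn}x_{fn}^{\mathsf H},\qquad r_{\ell n}^2=\frac1{Fd}\sum_f\|y_{\ell fn}\|^2 .
$$
A different constant in front of $G$ only rescales each output by a factor common to all bins.

**Definition 1.** A *$q$-wise algorithm* repeats the following step. It chooses a set $\mathcal I$ containing at most $q$ targets and possibly the background, and it recomputes the $V_{\ell f}$. In every bin, it then replaces $(W_{\ell f})_{\ell\in\mathcal I}$ by a global minimizer of (2), with the other blocks fixed. The choice of $\mathcal I$ may depend arbitrarily on the data and on the past.

A fixed block affects a step only through its range. The basis chosen for the background is therefore irrelevant, and all the overdetermined MM algorithms of [5] are covered by $q=2$. Setting the gradient of (2) to zero gives, as in [5],
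$$
W_f^{\mathsf H}V_{\ell f}W_{\ell f}=E_\ell,\qquad \ell\in\mathcal I, \tag{3}
$$
after each step.

The steps are equivariant under changes of coordinates. In the proofs we replace $W_{\ell f}$ by $A_f^{\mathsf H}W_{\ell f}$, which amounts to taking $A_f=I$. We say that output $\ell$ *carries* source $k$ in bin $f$ if block $k$ of $A_f^{\mathsf H}W_{\ell f}$ has the largest Frobenius norm.

## III. Permutation Traps

### A. Patterns and Their Weights

A *pattern* is a finite list of bands $b$. Each band has a width $\theta_b>0$ and a permutation $\pi_b$ of the targets, and $\sum_b\theta_b=1$. In band $b$, output $\ell$ carries source $\pi_b(\ell)$. We set $\pi_b(0)=0$ and
$$
\Theta_{\ell k}=\sum_{b:\,\pi_b(\ell)=k}\theta_b .
$$
Restricted to the targets, $\Theta$ is doubly stochastic. The largest entry of this restriction is the *alignment* of the pattern.

Suppose that an output receives power $u_k$ from source $k$, averaged over bins. Lemma 3 below shows that its weighted covariance is close to $\operatorname{diag}_k(D_k(u))$, where
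$$
D_k(u)=\mathbb E\big[\tau_k\,(u\cdot\tau)^{-\kappa}\big],\qquad u\cdot\tau=\sum_{i=0}^Ku_i\tau_i .
$$
Here $\tau_0=1$ and $\tau_1,\dots,\tau_K$ are independent copies of $\tau$. The *limit model* uses these matrices in place of $V_{\ell f}$, together with $V_{0f}=I$.

**Lemma 1.** Let $u\ge0$ be nonzero.

(a) If $e^{-t}u\le u'\le e^tu$, then $|\log D_k(u')-\log D_k(u)|\le\kappa t$.

(b) For a target $k$, we have $D_k(u)\le D_0(u)$, with equality if and only if $u_k=0$.

(c) There is $\gamma_0>0$, depending only on $\kappa$ and the law of $\tau$, such that for targets $i,k$ with $u_i\ge u_k>0$,
$$
\gamma_0\frac{u_k}{\|u\|_1}\log\frac{u_i}{u_k}\ \le\ \log\frac{D_k(u)}{D_i(u)}\ \le\ \kappa\log\frac{u_i}{u_k}.
$$

*Proof.* Part (a) holds pointwise inside the expectation. For (b), condition on the other variances. If $u_k>0$, then $(u\cdot\tau)^{-\kappa}$ strictly decreases in $\tau_k$, so the two have negative covariance. If $u_k=0$, they are independent.

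For (c), normalize $\|u\|_1=1$, and let $u'$ be $u$ with entries $i$ and $k$ exchanged. Then $D_k(u)=D_i(u')$, so (a) gives the upper bound. By symmetry and the mean value theorem,
$$
D_k(u)-D_i(u)=\tfrac12\mathbb E\big[(\tau_i-\tau_k)\big((u'\cdot\tau)^{-\kappa}-(u\cdot\tau)^{-\kappa}\big)\big]\ge\kappa\,\tau_{\max}^{-\kappa-1}\operatorname{Var}(\tau)\,(u_i-u_k).
$$
The lower bound follows from $\log(D_k/D_i)\ge(D_k-D_i)/D_k$, from $D_k\le\tau_{\min}^{-\kappa}$, and from $u_i-u_k\ge u_k\log(u_i/u_k)$. ∎

Whitening gives every output unit power in every bin. Suppose that the pattern persists in the limit model. By (3), after $j$ updates of target output $\ell$, its power in the bins that carry source $k$ is $p^{(j)}_{\ell k}$, where
$$
p^{(0)}_{\ell k}=1,\qquad u^{(j)}_{\ell k}=\Theta_{\ell k}\,p^{(j)}_{\ell k},\qquad p^{(j+1)}_{\ell k}=1/D_k\big(u^{(j)}_\ell\big). \tag{4}
$$
By Lemma 1(a), this recursion is a contraction in the maximum norm of $\log p_\ell$. We denote its unique fixed point by $j=\infty$, and put $c^{(j)}_{\ell k}=\log D_k(u_\ell^{(j)})$.

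**Definition 2.** For a band $b$ and distinct targets $\ell_1,\dots,\ell_s$, with $2\le s\le q$ and $\ell_{s+1}=\ell_1$, consider the inequality
$$
\sum_{i=1}^s\Big(c^{(j_i)}_{\ell_i,\pi_b(\ell_{i+1})}-c^{(j_i)}_{\ell_i,\pi_b(\ell_i)}\Big)>0. \tag{5}
$$
The pattern is a *$q$-trap* if all these inequalities hold with $j_1=\dots=j_s=\infty$. It is a *strong $q$-trap* if they hold for all $j_1,\dots,j_s\in\{0,1,\dots,\infty\}$.

The strong form accounts for schedules that update some outputs more often than others.

### B. Joint Updates of a Diagonal Surrogate

The next lemma explains Definition 2. We drop the index $f$.

**Lemma 2.** Let $V_\ell=\operatorname{diag}_k(D_{\ell k})$ with $D_{\ell k}>0$, and let the current $W$ be block diagonal. Give the arc $\ell\to k$, for $k\ne\ell$, the weight $\log(D_{\ell k}/D_{\ell\ell})$.

(a) If every cycle within $\mathcal I$ has positive weight, then every minimizer of (2) over $(W_\ell)_{\ell\in\mathcal I}$ is block diagonal.

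(b) If $\mathcal I$ is the vertex set of a cycle of targets with nonpositive weight, then some minimizer is not block diagonal.

*Proof.* (a) Lower all arc weights slightly, so that the cycles in $\mathcal I$ stay positive. Shortest-path potentials then give numbers $h_k>0$ with $D_{\ell k}/D_{\ell\ell}>h_k/h_\ell$ for all $k\ne\ell$ in $\mathcal I$.

Define a square matrix $X$ with blocks $X_{k\ell}=(h_kD_{\ell\ell}/h_\ell)^{1/2}E_k^{\mathsf H}W_\ell$, for $k,\ell\in\mathcal I$. The fixed columns make $W$ block triangular, so (2) is at least
$$
\|X\|_{\mathrm F}^2-2\log|\det X|+\text{constant}.
$$
Equality holds exactly when $W$ is block diagonal. The displayed function is minimized at $X=I$, which a block diagonal $W$ attains. Hence every minimizer of (2) attains equality.

(b) The best block diagonal matrix has value $d\sum_i\log D_{\ell_i\ell_i}$ plus a constant. Moving the blocks along the cycle and rescaling gives $d\sum_i\log D_{\ell_i\ell_{i+1}}$ plus the same constant, which is no larger. ∎

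In band $b$, relabel the sources so that $\pi_b$ is the identity. Lemma 2 then applies with
$$
D_{\ell k}=D_{\pi_b(k)}\big(u_\ell^{(j_\ell)}\big)\quad(\ell\ge1),\qquad D_{0k}=1. \tag{6}
$$
The background adds no condition to (5). By Lemma 1(b), the cycle $\ell\to0\to\ell$ has positive weight, and the path $\ell\to0\to k$ weighs at least as much as the arc $\ell\to k$.

Consequently, a pattern is a $q$-trap exactly when, in the limit model at the equilibrium scales, no $q$-wise step has a minimizer that leaves the pattern.

### C. Persistence with Finite Data

We realize the bands by disjoint deterministic sets of bins $\mathcal F_b$, which need not cover all bins. The remaining bins may be thought of as transitions between bands.

**Theorem 1 (Strong Traps Are Never Left).** Assume Hypotheses 1 and 2, let $q\ge2$, and fix a strong $q$-trap. For every $\varepsilon>0$ there is $\eta>0$, independent of $F$ and $N$, with the following property. If $\big||\mathcal F_b|/F-\theta_b\big|\le\eta$ for all $b$, then with probability tending to one the statement below holds simultaneously for all initializations and all $q$-wise algorithms.

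Suppose that initially $\|A_f^{\mathsf H}W_f\|\le2$ in all bins, and that for $f\in\mathcal F_b$ each $A_f^{\mathsf H}W_{\ell f}$ is within $\eta$ of $E_{\pi_b(\ell)}$ times a unitary matrix. Then after any number of steps, for every target $\ell$ and every $f\in\mathcal F_b$,
$$
\min_{U\text{ unitary}}\Big\|A_f^{\mathsf H}W_{\ell f}-\big(p^{(j_\ell)}_{\ell,\pi_b(\ell)}\big)^{1/2}E_{\pi_b(\ell)}U\Big\|\le\varepsilon,
$$
where $j_\ell$ is the number of updates that output $\ell$ has received.

The iterates depend on the data, so we first need a uniform law of large numbers.

**Lemma 3.** Assume Hypotheses 1 and 2, $A_f=I$, and $|\mathcal F_b|\ge\theta_bF/2$. Fix a target $\ell$ and constants $0<c_1<C_1$, and let $\varepsilon_1>0$ be small enough. Consider all families $(W_{\ell f})_f$ such that:

- $\|W_{\ell f}\|\le C_1$ in every bin;
- for $f\in\mathcal F_b$, block $\pi_b(\ell)$ has all singular values at least $c_1$, and the other blocks together have norm at most $\varepsilon_1$.

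Put $\hat u_k=(Fd)^{-1}\sum_f\|E_k^{\mathsf H}W_{\ell f}\|_{\mathrm F}^2$. Then $V_{\ell f}-\operatorname{diag}_k(D_k(\hat u))\to0$ and $V_{0f}\to I$ in probability, uniformly over $f$ and over these families.

*Proof.* Let $\Xi_{fn}=s_{fn}s_{fn}^{\mathsf H}-\operatorname{diag}_k(\tau_{kn})$ and $\xi_{fn}=\operatorname{vec}\Xi_{fn}$. Then $r_{\ell n}^2=\hat u\cdot\tau_n+e_n$, where $e_n=(Fd)^{-1}\sum_f\operatorname{tr}(W_{\ell f}^{\mathsf H}\Xi_{fn}W_{\ell f})$. Expanding the square gives
$$
\frac1N\sum_ne_n^2\le\frac{C}{F^2}\sum_{f,f'}\Big\|\frac1N\sum_n\xi_{fn}\xi_{f'n}^{\mathsf H}\Big\| . \tag{7}
$$
The right side does not depend on $W$. For $f\ne f'$, the summands over $n$ are independent and centered. Hence the right side has expectation $O(F^{-1}+N^{-1/2})$.

An average of independent variables with bounded moments of all orders deviates from its mean by a fixed amount with probability smaller than any inverse power of the number of terms. By Hypothesis 2 and a union bound, the following hold with probability tending to one:

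- for all $n,b,k$, the average of $\|s_{kfn}\|^2$ over $\mathcal F_b$ is within a factor two of its mean given $\tau_{kn}$;
- for all $f$, the average of $\|s_{fn}\|^4$ over $n$ is bounded by a constant.

The first property and the triangle inequality give
$$
\sqrt d\,r_{\ell n}\ge c_1(d\tau_{\min}/4)^{1/2}-\varepsilon_1(2M\tau_{\max})^{1/2},
$$
which is a positive constant for small $\varepsilon_1$. Since $\hat u\cdot\tau_n$ is also bounded below, $|r_{\ell n}^{-2\kappa}-(\hat u\cdot\tau_n)^{-\kappa}|\le C|e_n|$. By (7), the second property and Cauchy–Schwarz, replacing the first weight by the second changes $V_{\ell f}$ by $o(1)$, uniformly.

Finally, $\hat u$ lies in a fixed compact set of nonnegative vectors that excludes zero. On this set, $N^{-1}\sum_n(u\cdot\tau_n)^{-\kappa}s_{fn}s_{fn}^{\mathsf H}$ is uniformly Lipschitz in $u$ and has mean $\operatorname{diag}_k(D_k(u))$. A union bound over $f$ and a finite net finishes the proof. The same union bound handles $V_{0f}$. ∎

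*Proof of Theorem 1.* We combine the usual $2\times2$ linearization of separation algorithms [13] with a weighted maximum norm, as in the analysis of asynchronous iterations [14]. All implied constants are independent of $F$, $N$, $\varepsilon$ and the step. We take $\varepsilon$ small and $\eta\le\varepsilon^2$.

*The invariant.* In a bin of band $b$, relabel the sources as in (6). Write $W_\ell=(E_\ell+Z_\ell)R_\ell$, where block $\ell$ of $Z_\ell$ is zero, and let $Z_{k\ell}$ be block $k$ of $Z_\ell$. As the $j_\ell$ range over $\{0,\dots,\infty\}$, the arrays (6) form a compact set. Put
$$
\omega_{k\ell}=\max_{j_\ell}\,(D_{\ell\ell}/D_{\ell k})^{1/2}.
$$
All cycles of length two have positive weight, so $\omega_{k\ell}\omega_{\ell k}\le\omega_*<1$ for $k\ne\ell$. We show by induction that in the bins of the bands,
$$
\|Z_{k\ell}\|\le\varepsilon\omega_{k\ell}\quad(k\ne\ell),\qquad e^{-\varepsilon}I\preceq R_\ell^{\mathsf H}R_\ell\big/p^{(j_\ell)}_{\ell,\pi_b(\ell)}\preceq e^{\varepsilon}I\quad(\ell\ge1). \tag{8}
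$$
We also maintain $\|W_{\ell f}\|\le C_1$ for all targets in all bins, where $C_1=2\max_{j,\ell,k}(p^{(j)}_{\ell k})^{1/2}$. These conditions hold initially.

*The weighted covariances.* Work on the event that the errors in Lemma 3 are at most $\varepsilon^2$. Leakage, errors in the band sizes, and bins outside the bands contribute $O(\varepsilon^2)$ to $\hat u$. By (8), $\hat u\cdot\tau$ is therefore within a factor $e^{\varepsilon+O(\varepsilon^2)}$ of $u_\ell^{(j_\ell)}\cdot\tau$. Hence
$$
V_\ell=\operatorname{diag}_k(\hat D_{\ell k})+O(\varepsilon^2),\qquad|\log(\hat D_{\ell k}/D_{\ell k})|\le\kappa\varepsilon+O(\varepsilon^2). \tag{9}
$$
Up to relabeling, this holds in every bin. Together with (3), it preserves the bound $\|W_{\ell f}\|\le C_1$.

*Global minimizers stay close.* Primes denote values after a step. We claim that $Z'\to0$ uniformly as $\varepsilon\to0$. Replace each fixed block by $E_\ell+Z_\ell$, which does not change the minimizers. The minimizers are bounded by (3) and (9). Along any sequence with $\varepsilon\to0$, we can pass to a subsequence on which the band and $\mathcal I$ are fixed, and on which the arrays (6) and the minimizers converge. The limit minimizes a diagonal surrogate, so it is block diagonal and invertible by Lemma 2(a). This proves the claim.

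*Contraction.* For $\ell\in\mathcal I$ and $k\ne\ell$, equation (3) becomes
$$
\hat D_{\ell k}Z'_{k\ell}+\hat D_{\ell\ell}(Z'_{\ell k})^{\mathsf H}=O(\varepsilon^2+\|Z'\|^2). \tag{10}
$$
If $k\notin\mathcal I$, then $Z'_{\ell k}=Z_{\ell k}$. If $k\in\mathcal I$, then (10) and the conjugate transpose of its counterpart for $(k,\ell)$ form a $2\times2$ system. Its determinant $\hat D_{\ell k}\hat D_{k\ell}-\hat D_{\ell\ell}\hat D_{kk}$ is bounded away from zero. Thus $\|Z'\|=O(\varepsilon+\|Z'\|^2)$, and the claim gives $\|Z'\|=O(\varepsilon)$.

Substituting back yields $Z'_{k\ell}=O(\varepsilon^2)$ for $k\in\mathcal I$. For $k\notin\mathcal I$ it yields
$$
\|Z'_{k\ell}\|\le\omega_{k\ell}^2\,\varepsilon\omega_{\ell k}+O(\varepsilon^2)\le\omega_*\,\varepsilon\omega_{k\ell}+O(\varepsilon^2).
$$
The diagonal block of (3) gives $R_\ell'^{\mathsf H}R'_\ell=\hat D_{\ell\ell}^{-1}(I+O(\varepsilon^2))$. For a target, (4) and (9) show that this is within a factor $e^{\kappa\varepsilon+O(\varepsilon^2)}$ of $p^{(j_\ell+1)}_{\ell,\pi_b(\ell)}I$.

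Since $\omega_*<1$ and $\kappa<1$, the invariant (8) is preserved for small $\varepsilon$. By the polar decomposition of $R_\ell$, it implies the theorem with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. ∎

PCA whitening takes the eigenvectors of $V_{0f}$ in order of decreasing eigenvalue and scales them to unit output power. It assigns them to outputs $1,\dots,K$ and then to the background. We say that the mixing matrices *realize a pattern with tolerance $\eta$* if, for every band $b$,
$$
\big||\mathcal F_b|/F-\theta_b\big|\le\eta,\qquad\|A_f^{\mathsf H}A_f-\operatorname{diag}_k(\alpha_{kf})\|<\eta\quad(f\in\mathcal F_b).
$$
Here the gains satisfy $\alpha_{\pi_b(1)f}>\dots>\alpha_{\pi_b(K)f}>\alpha_{0f}$. They lie in a fixed compact subset of $(0,\infty)$ and are separated by a fixed gap. In words, the steering vectors are nearly orthogonal, and $\pi_b$ ranks the sources by loudness in band $b$. This is an open condition on the $A_f$.

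**Proposition 1.** If the mixing matrices realize a strong $q$-trap with a small enough fixed tolerance, then the conclusion of Theorem 1 holds for PCA initialization.

*Proof.* Write $A_f=O_f(A_f^{\mathsf H}A_f)^{1/2}$ with $O_f$ unitary. The sample covariance of the sources tends to $I$ uniformly in $f$. Whitening therefore gives $\|A_f^{\mathsf H}W_f\|\le2$ in all bins. In the bands, $O_f^{\mathsf H}V_{0f}O_f=\operatorname{diag}_k(\alpha_{kf})+O(\eta)+o(1)$. By continuity of spectral projectors across a fixed gap, $A_f^{\mathsf H}W_{\ell f}$ is within $O(\eta)+o(1)$ of $E_{\pi_b(\ell)}$ times a unitary matrix. ∎

## IV. The Worst Traps for $q$-wise Updates

### A. Traps with Alignment at Most About $q/K$

We use consecutive cyclic shifts, the classical example of a regular digraph without short cycles [15]. Shifts alone are not enough, because an intermediate band has many short exchanges that tie. Slightly unequal band widths make all these exchanges unfavorable at once.

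**Theorem 2.** Assume Hypothesis 1, let $2\le q\le K$, and put $m=\lceil K/q\rceil$. Consider the pattern
$$
\pi_b(\ell)=\ell+b\pmod K,\qquad\theta_b\propto\exp(-t\,\Gamma^b),\qquad b=0,\dots,m-1 .
$$
If $\Gamma$ is large enough and then $t>0$ is small enough, this pattern is a strong $q$-trap. Its alignment tends to $1/m$ as $t\to0$.

*Proof.* By symmetry, $u^{(j)}_{\ell,\ell+b}$ and $c^{(j)}_{\ell,\ell+b}$ do not depend on $\ell$. Denote them by $u_b^{(j)}$ and $c_b^{(j)}$, for offsets $b\in\{0,\dots,K-1\}$.

Fix $b<b'<m$. Put $\Delta=t(\Gamma^{b'}-\Gamma^b)$ and $\Delta_j=\log(u_b^{(j)}/u_{b'}^{(j)})$. By (4),
$$
\Delta_0=\Delta,\qquad\Delta_{j+1}=\Delta+c_{b'}^{(j)}-c_b^{(j)} .
$$
Lemma 1(c) and induction give
$$
\Delta\le\Delta_j\le\Delta/(1-\kappa),\qquad 0\le j\le\infty. \tag{11}
$$
Assume $t\Gamma^m\le1-\kappa$. Then each of the $m$ nonzero entries of $u^{(j)}$ is at least $\|u^{(j)}\|_1/(em)$. With $\gamma_1=\gamma_0/(em)$ and $\gamma_2=\kappa/(1-\kappa)$, Lemma 1(c) yields
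$$
\gamma_1t(\Gamma^{b'}-\Gamma^b)\le c_{b'}^{(j)}-c_b^{(j)}\le\gamma_2t(\Gamma^{b'}-\Gamma^b). \tag{12}
$$
For $b<m\le b'$, Lemma 1(b) and compactness of the set of normalized vectors give $c_{b'}^{(j)}-c_b^{(j)}\ge\gamma_3>0$. The constants $\gamma_1,\gamma_2,\gamma_3$ do not depend on $\Gamma$, $t$ or $j$.

Now take a cycle $\ell_1,\dots,\ell_s$ in band $b$, with $s\le q$. It gives output $\ell_i$ the offset $b_i\in\{0,\dots,K-1\}$ congruent to $b+\ell_{i+1}-\ell_i$. Thus $b_i\ne b$, and $\sum_i(b-b_i)$ is a multiple of $K$. If all $b_i$ were smaller than $b$, this sum would lie between $1$ and $q(m-1)<K$. Hence some $b_i$ exceeds $b$.

The corresponding term of (5) is at least $\min\{\gamma_3,\ \gamma_1t(\Gamma-1)\Gamma^b\}$. Every other term is at least $-\gamma_2t\Gamma^b$. Therefore (5) holds if $\Gamma>1+q\gamma_2/\gamma_1$ and $q\gamma_2t\Gamma^m<\gamma_3$. Finally, $\theta_b\to1/m$ as $t\to0$. ∎

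**Corollary 1.** Assume Hypotheses 1 and 2, and let $2\le q<K$ and $\varepsilon>0$. For all large $F$ there is a nonempty open set of mixing matrices, defined by a tolerance independent of $F$ and $N$, on which the following holds with probability tending to one. For every $q$-wise algorithm started from PCA whitening, and at every iteration, no target output carries the same source in more than $(1/\lceil K/q\rceil+\varepsilon)F$ bins.

*Proof.* Apply Proposition 1 to the pattern of Theorem 2, with $t$ and the tolerance $\eta$ small. Each band contains at most $(\theta_b+\eta)F$ bins, and at most $m\eta F$ bins lie outside the bands. ∎

### B. The Special Case of Two Bands

Theorem 2 uses finely tuned widths to reach the extreme alignment. Traps as such need no fine tuning.

**Proposition 2.** Assume Hypothesis 1. Consider two bands with $\nu=\theta_1/\theta_2\ge1$, and suppose that $\sigma=\pi_1^{-1}\pi_2$ has no cycle with length in $\{2,\dots,q\}$. The pattern is a strong $q$-trap if $\nu$ is close enough to one. For the Laplace contrast, it is a strong $q$-trap whenever
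$$
\nu^{q-1}\sqrt{1+\nu^2}<\frac{\mathbb E\big[\max(\tau_1,\tau_2)^{-1/2}\big]}{\mathbb E\big[\tau^{1/2}\big]} . \tag{13}
$$

*Proof.* Call output $\ell$ mixed if $\sigma(\ell)\ne\ell$. By Lemma 1(b), an unmixed output contributes a positive term to (5).

For a mixed output, index its two sources by their bands. As in (11), their powers satisfy $1\le u_1/u_2\le\nu^{1/(1-\kappa)}$ for all $j$. Switching between these two sources changes $c$ by at most $\frac\kappa{1-\kappa}\log\nu$. Switching to any third source raises $c$ by at least $\log(D_0/D_2)$.

Suppose that a cycle in (5) contains a mixed output and that none of its mixed outputs takes a third source. Then it is a cycle of $\sigma$ or $\sigma^{-1}$, which is excluded. So (5) holds if
$$
D_0/D_2>\nu^{(q-1)\kappa/(1-\kappa)} .
$$
By Lemma 1(b) and continuity, this is true for $\nu$ near one. For $\kappa=1/2$ it follows from (13), because $u_1/u_2\le\nu^2$ and
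$$
D_0\ge(u_1+u_2)^{-1/2}\,\mathbb E\big[\max(\tau_1,\tau_2)^{-1/2}\big],\qquad D_2\le u_2^{-1/2}\,\mathbb E\big[\tau^{1/2}\big].
$$
∎

As an example, take three sources whose variances switch with equal probability between two levels 40 dB apart. Let one source be the loudest in the low band and the quietest in the high band, while the other two keep their order. Then $\sigma$ is a 3-cycle, and the right side of (13) exceeds 25. With the Laplace contrast, every split of the spectrum from 50:50 to 80:20 is therefore a strong trap for pairwise updates.

Alternatively, take two equal bands with independent uniformly random rankings. By inclusion–exclusion, $\sigma$ has no 2-cycle with probability $\sum_{0\le i\le K/2}(-1/2)^i/i!$, which tends to $e^{-1/2}\approx0.61$. On this event the pattern is a strong 2-trap, and only the fixed points of $\sigma$ are correctly aligned. A random permutation has just one fixed point on average.

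### C. A Nearly Matching Converse

We identify a directed cycle with the indicator matrix of its arcs, and count loops as cycles of length one.

**Theorem 3 (Short Cycle Decomposition).** There is an absolute constant $C$ such that every $K\times K$ doubly stochastic matrix with entries at most $\delta$ is a nonnegative combination of cycles of length at most $C\,\delta K\log_2(2\delta K)$.

The existence of one short cycle is the subject of the conjectures of Behzad, Chartrand and Wall [15] and of Caccetta and Häggkvist [16]. Huang et al. [17] proved that an Eulerian digraph with $K$ vertices and $E$ arcs has a cycle of length at most $6K^2/E$. By removing such cycles repeatedly, they cover half of the arcs with short cycles. We need to cover all arcs exactly, since the weight could be concentrated on any remainder. Cyclic shifts show that Theorem 3 is optimal up to the logarithm. Its proof is in Section V.

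**Theorem 4.** Assume Hypothesis 1, and let $2\le q\le K$. Every $q$-trap has alignment at least $c\,q/(K\log_2(2q))$, for an absolute constant $c>0$. In a $K$-trap, all bands have the same permutation.

*Proof.* Write $c_{\ell k}=c^{(\infty)}_{\ell k}$ and let $\delta$ be the alignment. We may assume $\delta<1$ and $\delta K\le q$, since otherwise the first claim is immediate. Choose a band $b$ that maximizes $\sum_\ell c_{\ell,\pi_b(\ell)}$, and put
$$
P(\ell,k)=\Theta_{\ell,\pi_b(k)},\qquad y(\ell,k)=c_{\ell,\pi_b(k)}-c_{\ell,\pi_b(\ell)} .
$$
Then $P$ is doubly stochastic with entries at most $\delta$, and
$$
\langle P,y\rangle=\sum_{b'}\theta_{b'}\sum_\ell c_{\ell,\pi_{b'}(\ell)}-\sum_\ell c_{\ell,\pi_b(\ell)}\le0 .
$$
Loops have $y$-weight zero, and cycles of lengths $2,\dots,q$ have positive weight by (5). Since $P\ne I$, it cannot be a nonnegative combination of cycles of length at most $q$. Theorem 3 gives $q<C\delta K\log_2(2\delta K)\le C\delta K\log_2(2q)$.

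For $q=K$, suppose that $\pi_b\ne\pi_{b'}$, and take a nontrivial cycle of $\pi_b^{-1}\pi_{b'}$. Its weight in band $b$ is the negative of the weight of its reversal in band $b'$. The two cannot both be positive. ∎

Theorems 2 and 4 together prove (1).

### D. Discussion

The cost function itself prefers the correct answer. Put $g(t)=t^{1-\kappa}/(1-\kappa)$. In the limit model, output $\ell$ contributes $d$ times
$$
\mathbb E\,g\Big(\sum_k\Theta_{\ell k}p_{\ell k}\tau_k\Big)-\sum_k\Theta_{\ell k}\log p_{\ell k}
$$
to the cost per bin and frame. By strict concavity, this exceeds the value $\min_p\{\mathbb E\,g(p\tau)-\log p\}$ of a correct output whenever the output carries more than one source. Our traps are thus failures of optimization.

The results have limits. Corollary 1 is a worst-case statement, and its tolerance may be very small for large $K$. It does not cover random initialization, or the updates of [7], [8], which modify all demixing vectors along a few directions. Theorem 4 restricts the strictly stable patterns of the limit model and is not a convergence guarantee.

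## V. Decomposition into Short Cycles

We now prove Theorem 3. The notation of this section is independent of the signal model.

Let $P$ be the matrix, with vertex set $\mathcal V$ of size $K$. Put $m=1/\delta$, $n=K/m\ge1$ and $J=\log_2(2n)$. A *circulation* $Q$ is a nonnegative function on arcs whose inflow and outflow at each vertex $v$ have a common value $Q(v)$. We write $Q(S,S')$ for the flow from $S$ to $S'$. Every circulation is a nonnegative combination of cycles. If $m<16$, these have length at most $K<16n$, so we assume $m\ge16$.

Let $q=CnJ$, with $C$ a large constant, and suppose that the theorem fails. By Farkas' lemma, there are arc weights $y$ such that $\langle P,y\rangle<0$ and
$$
\text{every closed walk with at most }q\text{ arcs has nonnegative weight.} \tag{14}
$$
We first bound the weights from above. We then group vertices into clusters of small total diameter, and use the clusters to shorten long walks.

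### A. Bounding the Weights

**Lemma 4.** We can modify $y$, preserving (14), so that there are a circulation $Q\le P$ and vertex lengths $w(v)\ge1$ with
$$
\tfrac12\le Q(v)\le1,\qquad w(\mathcal V)\le2K,\qquad\langle Q,y\rangle=-K/2,
$$
and with $y(u,v)\le w(v)$ whenever $Q(u,v)>0$.

*Proof.* Maximize $\langle P',y\rangle$ over circulations $P'\le P$ with $P'(v)\le1/2$ for all $v$. Linear programming duality gives potentials $\phi(v)$ and multipliers $\lambda(v)\ge0$. Replace $y(u,v)$ by $y(u,v)+\phi(u)-\phi(v)$, which changes the weight of no circulation. Complementary slackness then gives:

- $y(u,v)\le\lambda(v)$ where $P'(u,v)<P(u,v)$;
- $y(u,v)\ge\lambda(v)$ where $P'(u,v)>0$;
- $P'(v)=1/2$ where $\lambda(v)>0$.

Hence $\langle P',y\rangle\ge\frac12\sum_v\lambda(v)$, and $Q=P-P'$ satisfies $\langle Q,y\rangle<-\frac12\sum_v\lambda(v)$. Rescale $y$ and $\lambda$ so that $\langle Q,y\rangle=-K/2$, and put $w=1+\lambda$. ∎

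From now on, walks lie in the support of $Q$. The *length* of a walk is the sum of $w$ over its vertices, including both ends. It bounds from above both the number of arcs and the $y$-weight.

For $u\ne v$, let $\varrho(u,v)$ be the least length from $u$ to $v$ plus the least length from $v$ to $u$, and let $\varrho(v,v)=0$. This is a metric, possibly with infinite values. Call $v$ *good* if some finite $R\ge J$ satisfies
$$
w\big(\{u:\varrho(u,v)\le R\}\big)\ge10^{-6}\,mR/J . \tag{15}
$$
Otherwise call $v$ *bad*.

### B. Dense Sets Contain Good Vertices

The first step below is Mader's method for finding a highly connected subgraph [18].

**Lemma 5.** If $Q(S,S)>|S|/8$, then $S$ contains a good vertex.

*Proof.* Split every vertex $v$ into an arc $v^-\to v^+$ with flow $Q(v)$, and turn each arc $(u,v)$ into $(u^+,v^-)$. The result is again a circulation. For $U\subseteq S^+\cup S^-$, let $e(U)$ be the flow on arcs of the form $(u^+,v^-)$ inside $U$. Then $e(U)\le|U|^2/(4m)$. Call $U$ *large* if $|U|\ge m/16$, and put
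$$
\chi(U)=e(U)-|U|/16+m/512 .
$$
A large set with $|U|\le m/8$ has $\chi(U)\le0$. The set $S^+\cup S^-$ has $\chi>0$, and it is large because $|S|/8<Q(S,S)\le|S|^2/m$.

Let $U$ be a smallest large set with $\chi(U)>0$, so that $|U|>m/8$. Minimality has two consequences.

1. Deleting one element leaves a large set, so each element has incident flow above $1/16$ in $e(U)$. Its neighbors in $U$ along these arcs therefore form a large set.
2. If $U$ is split into two large sets, then flow above $m/512$ runs between them.

Take large sets $A\subseteq U\cap S^-$ and $B\subseteq U\cap S^+$. Such sets exist by property 1. A circulation crosses every cut equally in both directions. By property 2, every cut separating $A$ from $B$ thus carries at least $\Phi=m/1024$ in each direction. The max-flow min-cut theorem gives a flow of value $\Phi$ along paths from $A$ to $B$, within the capacities set by the circulation. Each original vertex carries at most one unit of this flow, also when it is an endpoint.

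Choose $(A,B)$ to maximize the least length $r$ of a path from $A$ to $B$, and fix its flow. Every path in the flow has length at least $r$. By property 1, the end of any such path has a large set of out-neighbors in $U$, and the start of any such path has a large set of in-neighbors in $U$. By the choice of $r$, the former set is joined to the latter by a path of length at most $r$. Consequently, the vertices of all flow paths of length below $2^i$ form a set $Z_i$ of $\varrho$-diameter at most $6\cdot2^i$.

Let $\Phi_i$ be the flow on those paths, so that $\Phi_0=0$. Summed over all paths, flow times length is at most $w(\mathcal V)\le2K$. Hence $\Phi_i\ge\Phi/2$ at $i=\lceil\log_2(4096n)\rceil\le13J$. Some index $i$ therefore satisfies
$$
\Phi_i\ge\Phi/4,\qquad\Phi_i-\Phi_{i-1}\ge\Phi/(52J).
$$
Put $R=\max(6\cdot2^i,J)$. Since each vertex carries at most one unit,
$$
w(Z_i)\ge\max\Big(\frac\Phi4,\ \frac{2^{i-1}\Phi}{52J}\Big)\ge\frac{\Phi R}{624J}\ge10^{-6}\,\frac{mR}J .
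$$
The start of any flow path of length below $2^i$ lies in $S$ and satisfies (15). ∎

### C. Clusters and Links

**Lemma 6.**

(a) The good vertices can be partitioned into $L=O(n)$ clusters. Cluster $i$ has $\varrho$-diameter at most $\Delta_i$, where $\Delta_i>0$ and $\Delta:=\sum_i\Delta_i=O(nJ)$.

(b) $Q$ is a finite nonnegative combination of walks, called *links*, each of which starts and ends at good vertices and has at most $h=O(J)$ arcs.

*Proof.* (a) Good vertices exist, by Lemma 5 with $S=\mathcal V$. For each of them, fix a ball satisfying (15). Select disjoint balls greedily in order of decreasing radius, with centers $v_i$ and radii $R_i$. Every good vertex is within $2R_i$ of some $v_i$, and we assign it to one such cluster $i$. Put $\Delta_i=4R_i$. Disjointness and (15) give $\sum_iR_i\le2\cdot10^6nJ$. Since $R_i\ge J$, there are $O(n)$ clusters.

(b) Let $X_0$ be the set of bad vertices, and define
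$$
X_{j+1}=\{v\in X_j:\ Q(v,X_j)+Q(X_j,v)>1/2\}.
$$
By Lemma 5, $|X_{j+1}|\le4Q(X_j,X_j)\le|X_j|/2$. Moreover, $X_{j+1}$ is empty once $|X_j|\le m/4$. So only $O(J)$ of these sets are nonempty. Give level $j$ to the vertices of $X_j\setminus X_{j+1}$, and level $-1$ to the good vertices.

At a bad vertex $v$, call an incident arc *high* if its other end has level at least that of $v$. The high inflow and the high outflow sum to at most $1/2\le Q(v)$. We can therefore couple the inflow with the outflow so that no high incoming arc is followed by a high outgoing arc. At good vertices, couple arbitrarily. These couplings define a circulation on the line digraph, whose cycles decompose $Q$ into closed walks.

On these walks, every bad vertex has a predecessor or a successor of strictly lower level. Each closed walk thus contains a good vertex. Between consecutive good vertices, the levels increase strictly and then, after at most one tie, decrease strictly. Cutting at the good vertices gives the links. ∎

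### D. Proof of Theorem 3

A *jump* goes between two vertices of one cluster $i$, possibly equal, and is assigned weight $\Delta_i$. It can be realized by a walk with at most $\Delta_i$ arcs and weight at most $\Delta_i$. A *route* is a concatenation of links and jumps, possibly empty. It is *reduced* if it has at most $L$ links and at most one jump in each cluster.

For a good vertex $v$, let $\psi_t(v)$ be the least weight of a route that ends at $v$ and consists of a reduced route followed by links with at most $t$ arcs in total. This quantity is finite and nonincreasing in $t$. For a link $e$ from $u$ to $v$ with $|e|$ arcs,
$$
\psi_{t+|e|}(v)\le\psi_t(u)+y(e). \tag{16}
$$

Let $T=\lceil8\Delta\rceil$. We claim that
$$
\psi_0(v)\le\psi_{T+h}(v)+2\Delta . \tag{17}
$$
Take a route attaining $\psi_{T+h}(v)$, and consider the endpoints of its links and jumps. Replace the part from the first endpoint to the last endpoint in the same cluster by one jump. If the route continues, keep the next link, which leaves that cluster, and repeat from its end. Each cluster is treated at most once, so the result is reduced.

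A part replaced in cluster $i$ can be closed by a jump back to its start. This closed route is realized by a closed walk with at most $Lh+2\Delta+T+h=O(nJ)$ arcs, which is at most $q$ when $C$ is large. By (14), the replaced part has weight at least $-\Delta_i$. Replacing it therefore adds at most $2\Delta_i$, and (17) follows.

Put $\Psi(v)=\sum_{t=0}^{T-1}\psi_t(v)$. Summing (16) over $t$ and using (17) gives
$$
T\,y(e)\ \ge\ \Psi(v)-\Psi(u)+\sum_{s=0}^{|e|-1}\big(\psi_{T+s}(v)-\psi_s(v)\big)\ \ge\ \Psi(v)-\Psi(u)-2\Delta|e| .
$$
Now sum over the links with their coefficients in $Q$. The terms in $\Psi$ cancel because $Q$ is a circulation. The terms $|e|$ add up to the total flow of $Q$, which is at most $K$. Hence
$$
\langle Q,y\rangle\ge-2\Delta K/T\ge-K/4,
$$
which contradicts Lemma 4. ∎

## VI. Conclusion

We quantified how far the pairwise updates of JISA-MM can be improved by enlarging the joint update. For identically distributed Gaussian scale mixtures with variances bounded above and below, and for power-law contrasts, the smallest alignment of a $q$-trap is $q/K$ up to a factor $O(\log q)$. Incorrect traps exist exactly when $q<K$. With enough bins and frames, the traps we construct hold every $q$-wise algorithm started from PCA whitening, on an open set of mixing matrices.

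Exact solvers for three or any fixed number of subspaces would therefore not remove the permutation problem for larger $K$. It remains open whether the logarithm in Theorem 3, and with it the gap in (1), can be removed.
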